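\documentclass[reqno]{amsart}

\usepackage{a4wide, amssymb, mathtools, amsthm, thmtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand\thmcontinues[1]{Continued}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}
\newcommand\D{\mathcal{D}}
\newcommand\M{\mathcal{M}}
\newcommand\F{\mathbb{F}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\ee{\mathbf{e}}

\begin{document}
\title[Identifiability from Latin Hypercubes]{Identifiability of Saturated Polynomial Models from Latin Hypercube Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

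\begin{abstract}
Saturated hierarchical models are investigated for Latin hypercubes with $n$ equally spaced levels and a fixed number of factors. For fixed $c>0$, any such model with exponents at most $n^{1-c}$ is shown to be identifiable from all but a proportion of the designs that is smaller than every power of $1/n$. Hence almost every Latin hypercube identifies all corner cut models in this range, and has the least possible linear aberration for all weight vectors with ratios up to $n^{1-c}$ simultaneously. For large $n$, this proves a conjecture of Berstein, Maruri-Aguilar, Onn, Riccomagno and Wynn, except for models of nearly linear degree. Explicit designs are given that need no restriction on degree. They include, for infinitely many $n$, two-factor Latin hypercubes that identify every hierarchical model with $n$ terms.
\end{abstract}
\maketitle

\section{Introduction}\label{s1}

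When a response is costly to observe, as in many computer experiments, the runs are often arranged in a Latin hypercube~\cite{MBC}. The range of each of the $r$ factors is divided into $n$ equal segments, and each segment is used in exactly one of the $n$ runs. A segment is commonly represented by its midpoint. For instance, a study of temperature and pressure in six runs would use six equally spaced temperatures, each paired with a different one of six equally spaced pressures. The experimenter then needs to know which polynomial models can be fitted.

Pistone and Wynn~\cite{PW} showed that a Gr\"obner basis supplies a saturated hierarchical model for any design. Godolphin and Grant~\cite{GG} advocate letting the practitioner select the terms, and give conditions, in terms of numbers of levels, for selected terms to be available. In one small example they enumerate the designs from which every candidate model is identifiable. For a Latin hypercube, counting levels excludes no hierarchical model with $n$ terms. This work asks whether these models really are available.

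If a value is drawn from a continuous distribution within each segment, they are all available with probability one~\cite[Theorem~30]{PRW}. For equally spaced levels the question is arithmetic. The determinant of the model matrix has degree much larger than $n$, so the usual bound for the zeros of a polynomial on a grid gives no information. Berstein, Maruri-Aguilar, Onn, Riccomagno and Wynn~\cite[Conjecture~8]{BMORW} conjectured that there is always such a Latin hypercube which is \emph{generic}, meaning that it identifies all the corner cut models of Onn and Sturmfels~\cite{OS}. Their computations for $r=2$ and $n\le15$ suggest that the proportion of generic designs tends to one; see also~\cite{MW}. Ranks of monomial matrices at random points have been studied in coding theory, for example in~\cite{ASW}, with a margin between the numbers of points and monomials. A saturated model leaves no margin. We know of no earlier proof that even the saturated model of a given total degree is identifiable from most Latin hypercubes.

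Terminology is set out in \S\ref{s2}. The main result is stated in \S\ref{s3}: a hierarchical model with $n$ terms and exponents at most $n^{1-c}$ fails to be identifiable with probability smaller than every power of $1/n$. This is strong enough to treat all corner cuts in that range at once. The proof occupies \S\ref{s4} and \S\ref{s5}. In \S\ref{s6} we construct designs for models of unrestricted degree. These prove the conjecture, in a stronger form, when $r=2$ and $n+1$ or $n+2$ is prime. For other large $n$, and for $r\ge3$, the conjecture is not completely settled here, since corner cuts with an exponent above $n^{1-c}$ are not covered.

\section{Latin Hypercubes, Models and Fans}\label{s2}

A \emph{design} $\D$ is a set of $n$ distinct points, or \emph{runs}, in $\mathbb{R}^r$. A \emph{model} $\M$ is a finite set of monomials $x^\alpha$ in $x_1,\dots,x_r$, each identified with its exponent $\alpha\in\Z_{\ge0}^r$. The model is \emph{hierarchical} if it contains every divisor of each of its monomials. It is \emph{identifiable} from $\D$ if its monomials are linearly independent as functions on $\D$, and \emph{saturated} if, in addition, $|\M|=n$. The hierarchical identifiable saturated models are the \emph{leaves} of the \emph{statistical fan} of $\D$. Those arising from Gr\"obner bases form the \emph{algebraic fan}. The design has \emph{maximal fan} if every hierarchical model with $n$ terms is a leaf~\cite{CPRW}.

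\begin{definition}
A \emph{Latin hypercube} is a design in which each indeterminate takes each of the levels $0,1,\dots,n-1$ exactly once.
\end{definition}

The span of a hierarchical model is unchanged when an indeterminate is shifted or rescaled. Any other equally spaced levels may therefore be used.

\begin{definition}
A \emph{corner cut} is a model of the form $\{\alpha:\omega\cdot\alpha<\theta\}$, where the weight vector $\omega$ has positive entries. A design is \emph{generic} if it identifies every corner cut with $n$ terms. The \emph{linear aberration} of a model is the mean of $\omega\cdot\alpha$ over its terms.
\end{definition}

The first $n$ monomials in any monomial ordering form a corner cut. If this corner cut is identifiable, it is the model given by the Gr\"obner basis for that ordering~\cite{OS}. For fixed $r$, there are $O((n\log n)^{r-1})$ corner cuts with $n$ terms~\cite{Wagner}.

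\begin{example}[label=ex:key]
Two Latin hypercubes on the levels $1,\dots,6$ have design matrices
\[
X_{\D1}=\begin{bmatrix}1&2&3&4&5&6\\3&2&6&4&5&1\end{bmatrix}^T,\qquad
X_{\D2}=\begin{bmatrix}1&2&3&4&5&6\\2&4&6&1&3&5\end{bmatrix}^T.
\]
There are eleven hierarchical models with six terms, of which seven are corner cuts. One of these is the full quadratic model. It is not identifiable from $\D2$, since $(x_2-2x_1)(x_2-2x_1+7)$ vanishes at every run. We return to $\D1$ in \S\ref{s6}.
\end{example}

The conjecture of~\cite{BMORW} is stated for all $n,r\ge2$, but some condition on their relative size is needed. If $n=3$ and $r\ge4$, then two columns $s,s'$ of the design matrix are equal or are reflections of each other. The corner cut $\{1,x_s,x_{s'}\}$ is then not identifiable. Accordingly, we fix $r$ and let $n$ grow.

\section{Models Identifiable from Almost Every Latin Hypercube}\label{s3}

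The main result is as follows.

\begin{theorem}\label{main}
Fix $r\ge2$, $0<c<1$ and $C>0$, and let $n\ge n_0(r,c,C)$. Let $\M$ be any hierarchical model with $n$ terms in which no exponent exceeds $n^{1-c}$. Then $\M$ is identifiable from all but a proportion at most $n^{-C}$ of the Latin hypercubes with $n$ runs.
\end{theorem}

Before giving the proof, we record the consequences for the two fans.

\begin{corollary}\label{alg}
Fix $r,c,C$ as above. For large $n$, all but a proportion at most $n^{-C}$ of Latin hypercubes have both of the following properties.
\begin{enumerate}
\item[(i)] Every corner cut with $n$ terms and exponents at most $n^{1-c}$ is identifiable.
\item[(ii)] Let $\omega$ be any weight vector whose two smallest entries differ by a factor of at most $n^{1-c}$, and take any monomial ordering that refines $\omega$. Then the Gr\"obner basis model consists of the first $n$ monomials. In particular, it has the least linear aberration of all models with $n$ terms.
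\end{enumerate}
\end{corollary}

\begin{proof}
There are polynomially many corner cuts, so (i) follows from Theorem~\ref{main} with a larger $C$. For (ii), let $\omega_1\le\omega_2$ be the two smallest weights, and put $\kappa=\omega_2/\omega_1$. Suppose that an exponent $a$ occurs among the first $n$ monomials. These monomials then include all those of weight less than $a\omega_1$, and hence all $x_1^ix_2^{i'}$ with $i<a/2$ and $i'<a/(2\kappa)$. Thus $a\le2\sqrt{\kappa n}\le n^{1-c/3}$. Now apply (i) with $c/3$ in place of $c$.
\end{proof}

Markov's inequality, with $2C$ in place of $C$ in Theorem~\ref{main}, gives the next result.

\begin{corollary}\label{stat}
For large $n$ and all but a proportion at most $n^{-C}$ of Latin hypercubes, the statistical fan contains all but a proportion at most $n^{-C}$ of the hierarchical models with $n$ terms and exponents at most $n^{1-c}$.
\end{corollary}

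For $r=2$, hierarchical models correspond to partitions of $n$, and almost all have exponents $O(\sqrt n\log n)$~\cite{EL}. So almost every two-factor Latin hypercube identifies almost every hierarchical model with $n$ terms.

\begin{example}[continues=ex:key]
The full model of total degree $d$ has $n=\binom{d+r}{r}$ terms and exponents $O(n^{1/r})$. By Theorem~\ref{main}, the failure seen in $\D2$, where all runs lie on a hypersurface of degree $d$, has probability smaller than every power of $1/n$ as $d\to\infty$.
\end{example}

The proof has two stages. We first reduce the design modulo a prime $p$ somewhat smaller than $n$, and show that the model matrix has bounded nullity there. We then exchange levels that are congruent modulo $p$. This leaves the reduced design unchanged, but randomises the determinant modulo a high power of $p$.

\section{The Design Modulo a Prime}\label{s4}

In this section and the next, $r,c,C$ are fixed, $n$ is large and $\M$ is as in Theorem~\ref{main}. All estimates are uniform in $\M$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every fixed $A$. The runs $a_1,\dots,a_n$ are generated by $r$ independent uniform permutations. If the runs are revealed one at a time, the coordinates of the next run are therefore independent and uniform on the unused levels.

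Put
\[
\eta=\frac{c}{20r},\qquad k=\lfloor n^{1-c}\rfloor,\qquad \ell=\lceil\log n\rceil,\qquad m=2\lceil n^{1-\eta/2}\rceil,\qquad L=\frac nm\le n^{\eta/2}.
\]
Choose a prime $p$ with $n^{1-\eta}\le p\le2n^{1-\eta}$, and put
\[
H=\lceil n/p\rceil,\qquad \epsilon=rkH/n=O(n^{\eta-c}).
\]
Each residue modulo $p$ is taken by $H-1$ or $H$ levels. Write $\F_p[\M]$ for the span of $\M$ over $\F_p$. Let $f\in\F_p[\M]$ be non-zero, and let the coordinates of $a$ be independent and uniform on sets of at least $s$ levels. Counting roots in one variable at a time gives
\begin{equation}\label{SZ}
\Pr(f(a)=0)\le\epsilon n/s .
\end{equation}

Group the terms of $\M$ according to the integer parts of $\log_2(\alpha_s+1)$, for $s=1,\dots,r$. Some group has at least $n/(1+\log_2n)^r$ terms, and a group containing $\alpha$ has at most $\prod_s(\alpha_s+1)$ terms. Hence $\M$ contains a box $\prod_s\{0,\dots,k_s-1\}$ with $n^{1-o(1)}$ terms. Relabel the indeterminates so that $k_1\ge\dots\ge k_r$. Since $k_1\le k+1$, we have
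\begin{equation}\label{box}
k_1\ge k_2\ge n^{c/r}.
\end{equation}
Write $x=x_1$ and $y=x_2$. The \emph{gradient} of a polynomial $f$ will always mean $\nabla f=(f_x,f_y)$.

\begin{definition}
Let $Y$ be the set of runs whose pair $(x,y)$ is congruent modulo $p$ to that of another run. The remaining runs are \emph{free}. Let $V_\Z$ be the lattice of integer polynomials with terms in $\M$ that vanish on $Y$, and let $V\subseteq\F_p[\M]$ be its reduction. Let $K$ be the subspace of $V$ vanishing at all free runs.
\end{definition}

Members of $K$ vanish modulo $p$ at every run. Since $V_\Z$ is the kernel of an integer matrix, a basis of $V_\Z$ reduces to a basis of $V$.

\begin{lemma}\label{L0}
Except with negligible probability, $|Y|\le n^{3\eta}$.
\end{lemma}

\begin{proof}
Otherwise there are $s=\lceil n^{3\eta}/3\rceil$ disjoint pairs of runs, each pair congruent in $x$ and $y$. This has probability at most $(n^{2s}/s!)(2H/n)^{2s}=(4H^2)^s/s!$, which is negligible.
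\end{proof}

The next proof uses a variant of the bound of Nie and Wang~\cite{NW} for closures of finite sets.

\begin{lemma}\label{L1}
Except with negligible probability, the following holds. On any set of at most $6m$ free runs, the values and gradients of a member of $V$ can be prescribed arbitrarily.
\end{lemma}

\begin{proof}
Let $B$ be the box of monomials with sides $b_s=\lceil k_s/\ell^3\rceil$. Then $|B|=n^{1-o(1)}$, and $B$ contains $1,x,y$. For $S\subseteq\F_p^r$, let $\operatorname{rk}S$ be the dimension of the restriction of $\F_p[B]$ to $S$. Let $\operatorname{cl}S\subseteq\F_p^r$ be the common zero set of the members of $\F_p[B]$ that vanish on $S$.

\smallskip\noindent\textbf{Step 1}: If $|S|<|B|$, then $|\operatorname{cl}S|\le rkp^{r-1}|S|/|B|$.

Let $\Delta\subseteq\{0,\dots,p-1\}^r$ be the set of standard monomials of the ideal of $\operatorname{cl}S$, for some monomial ordering. It is hierarchical, and is a basis for the functions on $\operatorname{cl}S$. Hence $|\Delta\cap B|\le\operatorname{rk}(\operatorname{cl}S)=\operatorname{rk}S\le|S|$. In particular $B\not\subseteq\Delta$, so $\Delta$ is covered by the $r$ slabs $\{\alpha\in\{0,\dots,p-1\}^r:\alpha_s<b_s\}$. Each slab is a box containing $B$, with at most $kp^{r-1}$ elements. The density of a hierarchical set in a box cannot increase when a side is lengthened. So $\Delta$ has density at most $|S|/|B|$ in each slab, and the bound follows.

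\smallskip\noindent\textbf{Step 2}: Except with negligible probability, every set $S$ of at most $6m$ runs has $\operatorname{rk}S\ge|S|/(\ell+1)$.

Reveal $s$ given runs, where $1\le s\le6m$. While at most $n/2$ runs have been revealed, the next has any given reduction with probability at most $(4/p)^r$. By Step~1, it lies in the closure of the first $s$ with probability at most $sn^{-1-c/2}$. The probability that some $s$ runs have $\ell s$ further runs in their closure is therefore at most
\[
n^s\binom{n}{\ell s}\bigl(sn^{-1-c/2}\bigr)^{\ell s}\le n^{s(1-c\ell/2)}.
\]
The sum over $s$ is negligible. Apply this to a subset of $S$ whose size and rank both equal $\operatorname{rk}S$.

\smallskip\noindent\textbf{Step 3}: Assume the conclusions of Step~2 and Lemma~\ref{L0}. Let $a$ be a free run, and let $S$ be a non-empty set of at most $6m$ other runs. No evaluation functional on $\F_p[B]$ at a run of $S$ is a multiple of the evaluation at $a$. Modulo the latter, these functionals therefore have rank at least
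\[
\max\Bigl(1,\frac{|S|}{\ell+1}-1\Bigr)\ge\frac{|S|}{2\ell+2}.
\]
So some member of $\F_p[B]$ equals $1$ at $a$ and vanishes on at least this many runs of $S$. Repeat with the remaining runs. After $O(\ell^2)$ rounds, the product $g$ of the chosen polynomials vanishes on $S$ and has $g(a)=1$. Its degree in $x_s$ is $O(k_s/\ell)$.

For each $b\in Y$, one of the integer polynomials $x-x(b)$ and $y-y(b)$ is non-zero modulo $p$ at $a$. Let $q$ be the product of these factors. Its degree is $o(k_2)$, by~\eqref{box}. Hence
\[
qg^2,\qquad qg^2\cdot(x-x(a)),\qquad qg^2\cdot(y-y(a))
\]
lie in $V$. Their values and gradients vanish on $S$, and are linearly independent at $a$. The result follows by taking each run of the given set in turn as $a$.
\end{proof}

\begin{lemma}\label{L2}
Except with negligible probability, the following holds for every non-zero $f\in K$ and all functions $\xi,\zeta:\F_p\to\F_p$. There are fewer than $m$ free runs at which
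\begin{equation}\label{field}
(\xi(x),\zeta(y))\ne(0,0)\qquad\text{and}\qquad\zeta(y)f_x=\xi(x)f_y .
\end{equation}
In particular, $f_x$ vanishes at fewer than $m$ free runs.
\end{lemma}

\begin{proof}
Fix $\xi,\zeta$ and the labels of $m$ runs, and reveal these runs first. Impose on $\F_p[\M]$ the $2m$ linear conditions $f=0$ and $\zeta(y)f_x=\xi(x)f_y$ at these runs. By Lemma~\ref{L1}, we need only consider outcomes in which these conditions are independent. They then define a space of dimension $n-2m$.

Reveal a further $n-3m/2$ runs, imposing $f=0$ at each. If a non-zero polynomial survives, at least $m/2$ of these runs fail to reduce the dimension of the current, non-zero, space. By~\eqref{SZ}, each such failure has conditional probability at most $2\epsilon L$. Summing over all choices gives the bound
\[
p^{2p}\binom nm\binom{n}{m/2}(2\epsilon L)^{m/2}\le p^{2p}\bigl(4e^3\epsilon L^4\bigr)^{m/2}.
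\]
This is negligible, because $\epsilon L^4=O(n^{3\eta-c})$ and $p\log p=o(m)$. For the last assertion, take $\xi=0$ and $\zeta=1$.
\end{proof}

To bound the nullity we use a switching argument, of the kind introduced for random graphs in~\cite{McKay}.

\begin{lemma}\label{L3}
There is a constant $\mu_0=\mu_0(r,c,C)$ such that $\Pr(\dim K>\mu_0)\le n^{-C-1}$.
\end{lemma}

\begin{proof}
Let $\mu>r$. Suppose that $\D$ satisfies the conclusions of Lemmas~\ref{L0} and~\ref{L1}, and that $\dim K\ge\mu$. The runs of $Y$ have distinct levels of $x$, and $|Y|<k_1$, so $\dim V=n-|Y|$. The matrix of values of $V$ at the free runs is therefore square, and its left null space has dimension at least $\mu$. By Lemma~\ref{L1}, every non-zero left null vector has more than $6m$ non-zero entries.

Choose $i_1,\dots,i_r$ in turn, taking $i_s$ in the support of a non-zero left null vector that vanishes at $i_1,\dots,i_{s-1}$. This gives at least $(6m)^r$ tuples. For each of them, the rows $i_1,\dots,i_r$ are linear combinations of the other rows.

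Form a Latin hypercube $\D'$ by giving run $i_t$ the level of $x_s$ previously held by run $i_{t+s-1}$, for all $s$ and $t$, with subscripts modulo $r$. Discard the tuple if two of its runs are congruent in $x$, or if a new pair $(x,y)$ is congruent to that of a run of $\D$. This discards $O(n^{r-1}H^2)=o(m^r)$ tuples, so at least $m^r$ remain. For these, $\D'$ has the same $Y$ and $V$ as $\D$. Its space $K'$ consists of the members of $K$ that vanish at the $r$ new runs. Thus $\dim K'\ge\mu-r\ge1$, and $K'$ vanishes at the old run $i_1$.

Conversely, $\D'$ and the tuple determine $\D$. Given $\D'$, the old run $i_1$ is assembled from one coordinate of each run in the tuple, and different tuples give different grid points. By~\eqref{SZ}, the non-zero space $K'$ vanishes at no more than $\epsilon n^r$ grid points. Double counting gives
\[
\Pr(\dim K\ge\mu)\le\epsilon L^r\Pr(\dim K\ge\mu-r)+\text{a negligible term}.
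\]
Since $\epsilon L^r\le n^{-c/2}$, a bounded number of iterations completes the proof.
\end{proof}

\section{Identifiability via Exchanges of Levels}\label{s5}

\subsection{Reduction to a bounded matrix}

Condition on the residues of $x$ and $y$ at all runs, on the levels of $x_3,\dots,x_r$ at all runs, and on all levels at the runs of $Y$. This information determines $V$ and $K$, and determines whether the conclusions of Lemmas~\ref{L0}--\ref{L2} hold. We assume that they do, and that $\mu=\dim K\le\mu_0$.

An \emph{$x$-class} is the set of free runs with a given residue of $x$. A \emph{$y$-class} is defined similarly, and a \emph{class} is either of these. Write the pair $(x,y)$ at a free run $i$ as its least non-negative residue plus $p\delta_i$, where $\delta_i=(\delta^x_i,\delta^y_i)$. Conditionally, the entries $\delta^x_i$ are permuted uniformly within each $x$-class, and the entries $\delta^y_i$ within each $y$-class. All these permutations are independent.

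Let $W(\delta)$ be the square matrix of values of a basis of $V_\Z$ at the free runs. The model is identifiable if and only if $W(\delta)$ is non-singular over $\mathbb{Q}$. Taylor expansion gives
\[
W(\delta)=W_0+\sum_{d\ge1}p^dW_d(\delta),
\]
where row $i$ of $W_d$ consists of integer forms of degree $d$ in $\delta_i$ alone. Modulo $p$, the matrix $W_0$ evaluates members of $V$ at the free runs, and $W_1(h)$ is the map
\[
D_h:g\longmapsto\bigl(h_i\cdot\nabla g(a_i)\bigr)_i .
\]

If $\mu=0$, the model is identifiable, so suppose that $\mu\ge1$. By Lemma~\ref{L2}, there is a set $I_0$ of $\mu$ free runs such that $g\mapsto(g_x(a_i))_{i\in I_0}$ is injective on $K$. Let $Q$ be an integer matrix that reduces to this map on $V$. Let $U$ be an integer matrix whose $\mu$ columns span, modulo $p$, a complement to the image of $W_0$. Then $W_0+UQ$ is invertible modulo $p$, and so has an inverse $G$ over the $p$-adic integers $\Z_p$.

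Modulo $p$, we have $f=GUQf$ for $f\in K$, and $w=wUQG$ whenever $wW_0=0$. By comparing dimensions, the columns of $GU$ form a basis of $K$, and the rows of $QG$ form a basis of the left null space of $W_0$.

Define the $\mu\times\mu$ matrix
\begin{equation}\label{Phi}
\Phi(\delta)=I-Q\bigl(W(\delta)+UQ\bigr)^{-1}U=I-\sum_{s\ge0}(-1)^sQ\bigl(G(W(\delta)-W_0)\bigr)^sGU .
\end{equation}
Collecting terms gives $\Phi=\sum_{d\ge0}p^d\Phi_d(\delta)$, where $\Phi_d$ is homogeneous of degree $d$ with coefficients in $\Z_p$. If $W(\delta)g=0$ with $g\ne0$, then $(W(\delta)+UQ)g=UQg$. Hence $Qg$ is a non-zero null vector of $\Phi(\delta)$. It therefore suffices to show that $\Phi(\delta)$ is rarely singular.

\subsection{Moves}

In this subsection all algebra is over $\F_p$. Fix a non-zero $f\in K$, and a non-zero row vector $w$ with $wW_0=0$.

\begin{definition}
A \emph{move} assigns a vector $h_i\in\F_p^2$ to each free run, so that the first components sum to zero on each $x$-class and the second components sum to zero on each $y$-class. A move is \emph{tangential} if $D_hf=0$.
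\end{definition}

\begin{lemma}\label{tang}
Any set of $m$ free runs contains the support of a non-zero tangential move involving at most $4\lceil4/\eta\rceil+2$ runs.
\end{lemma}

\begin{proof}
Regard each run as an edge joining its $x$-class to its $y$-class. This is a simple graph on at most $2p$ vertices, so it has a subgraph of minimum degree $d\ge m/(2p)\ge n^{\eta/2}/2$. In that subgraph, grow a breadth-first tree to depth $b=\lceil4/\eta\rceil$. At least two edges outside the tree meet vertices of depth less than $b$. Otherwise each such vertex would have at least $d-2$ children, whereas $(d-2)^b>2p$.

Two such edges, together with the paths from their ends to the root, form a graph with at most $4b+2$ edges and with more edges than vertices. A tangential move on this graph has two unknowns for each edge. It is subject to one homogeneous equation for each edge and one for each vertex, so a non-zero solution exists.
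\end{proof}

The $j$th differences of $\Phi$ will be governed by the multilinear form
\begin{equation}\label{T}
T(h_1,\dots,h_j)=\sum_{\tau\in S_j}wD_{h_{\tau(1)}}GD_{h_{\tau(2)}}G\cdots GD_{h_{\tau(j)}}f,
\end{equation}
where $h_1,\dots,h_j$ now denote moves. Tangential moves allow us to isolate a single ordering in this sum, and so to prevent cancellation.

\begin{proposition}\label{diag}
Fix $j\ge2$ and $R\ge1$, and let $Z$ be any set of at most $m$ runs. There are sets $I_1,\dots,I_j$ of free runs outside $Z$, of total size bounded in terms of $j,R,\eta$, such that no class meets two of them. They may be chosen so that there are moves $h_{l\nu}$ supported on $I_l$, for $1\le l\le j$ and $1\le\nu\le R$, with
\[
T(h_{1\nu_1},\dots,h_{j\nu_j})=\begin{cases}1&\text{if }\nu_1=\dots=\nu_j,\\0&\text{otherwise.}\end{cases}
\]
\end{proposition}

\begin{proof}
At any point of the construction, call a run \emph{forbidden} if it lies in $Z$ or shares a class with a run already used. Boundedly many runs are used, so at most $2m$ are forbidden.

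For $0\le l\le j-1$, we construct inductively the sets $I_1,\dots,I_l$, tangential moves on them, and column vectors $e_1,\dots,e_R$, with the following property. The row vectors
\[
u_{\nu_1\dots\nu_l}=\sum_{\tau\in S_l}wD_{\tau(1)}G\cdots D_{\tau(l)}G,\qquad\text{where }D_s=D_{h_{s\nu_s}},
\]
satisfy
\begin{equation}\label{ind}
u_{\nu_1\dots\nu_l}\,e_\nu=\begin{cases}1&\text{if }\nu_1=\dots=\nu_l=\nu,\\0&\text{otherwise.}\end{cases}
\end{equation}
For $l=0$ the only row vector is $w$, and we take any vectors $e_\nu$ with $we_\nu=1$.

Let $\mathcal{U}_l$ be the span of these row vectors, so that $\dim\mathcal{U}_l\le R^l$. Every non-zero $u\in\mathcal{U}_l$ has more than $5m$ non-zero entries. For $l=0$, this follows directly from Lemma~\ref{L1}. For $l\ge1$, we have $u=\varphi G$, where $\varphi$ is a combination of gradient functionals on $I_1\cup\dots\cup I_l$. Hence
\[
uW_0=\varphi-uUQ .
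\]
This is a non-trivial relation between values on the support of $u$ and gradients on the bounded set $I_0\cup\dots\cup I_l$. Lemma~\ref{L1} again gives the claim.

\smallskip\noindent\textbf{Step from $l$ to $l+1\le j-1$}: Treat each $\nu$ in turn, beginning with no runs marked for $\nu$. Suppose that some non-zero $u\in\mathcal{U}_l$ vanishes at all the runs marked for $\nu$. Use Lemma~\ref{tang} to choose a tangential move on unforbidden runs in the support of $u$, and mark one run at which this move is non-zero. After at most $R^l$ repetitions, restriction to the marked runs is injective on $\mathcal{U}_l$. We may then replace $e_\nu$ by a vector supported on those runs, without affecting~\eqref{ind}.

Let $h_{l+1,\nu}$ be the sum of the moves chosen for $\nu$, and let $I_{l+1}$ be the union of the supports of all moves chosen in this step. These supports are disjoint. By Lemma~\ref{L1}, there is $g_\nu\in V$ with $D_{h_{l+1,\nu}}g_\nu=e_\nu$ whose gradient vanishes on $I_1\cup\dots\cup I_{l+1}$, except at the runs marked for $\nu$. Every other operator $D_{h_{s\nu'}}$ with $s\le l+1$ annihilates $g_\nu$. Hence $u_{\nu_1\dots\nu_{l+1}}G^{-1}g_\nu$ equals $u_{\nu_1\dots\nu_l}e_\nu$ if $\nu_{l+1}=\nu$, and is zero otherwise. The vectors $G^{-1}g_\nu$ therefore satisfy~\eqref{ind} for $l+1$.

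\smallskip\noindent\textbf{Final step}: Keep the forbidden set fixed from now on. A \emph{swap} is a move with entries $1$ and $-1$, in the relevant component, at two unforbidden runs of one class. We claim that for each non-zero $u\in\mathcal{U}_{j-1}$ some swap $h$ has $uD_hf\ne0$.

If not, there are functions $\xi,\zeta$ such that
\[
u_if_x(a_i)=\xi(x(a_i)),\qquad u_if_y(a_i)=\zeta(y(a_i))
\]
at all unforbidden free runs. Then~\eqref{field} holds at each such run with $u_if_x(a_i)\ne0$. There are at least $5m-2m-m$ of these, contrary to Lemma~\ref{L2}.

It follows that there are at most $R^{j-1}$ swaps whose functionals $u\mapsto uD_hf$ span the dual of $\mathcal{U}_{j-1}$. Let $I_j$ be the union of their supports. Choose linear combinations $h_{j\nu}$ of them such that $uD_{h_{j\nu}}f=ue_\nu$ for all $u\in\mathcal{U}_{j-1}$. The earlier moves are tangential, so only the terms of~\eqref{T} with $\tau(j)=j$ survive. Thus
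\[
T(h_{1\nu_1},\dots,h_{j\nu_j})=u_{\nu_1\dots\nu_{j-1}}e_{\nu_j},
\]
and~\eqref{ind} completes the proof.
\end{proof}

\subsection{Exponential sums}

Write $\ee(\theta)=e^{2\pi\sqrt{-1}\,\theta}$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. For a vector $h$, let $|h|$ be its maximum norm. Three standard results are needed.

The first is the box inequality, obtained by $j$ applications of the Cauchy--Schwarz inequality; see~\cite{Gowers}. Let $z_1,\dots,z_j$ be independent, and let $z'$ be an independent copy of $z$. Let $z^S$ be obtained by using $z'_l$ in place of $z_l$ for $l\in S$. If $\phi$ is real, and each $b_l$ is bounded by $1$ and does not depend on $z_l$, then
\begin{equation}\label{GCS}
\Bigl|\E\,\ee(\phi(z))\prod_{l=1}^jb_l(z)\Bigr|^{2^j}\le\E\,\ee\Bigl(\sum_{S\subseteq\{1,\dots,j\}}(-1)^{|S|}\phi(z^S)\Bigr).
\end{equation}

The second is Weyl's inequality in the form of Birch~\cite[Lemma~2.1]{Birch}. Let $\phi$ be a real polynomial of degree $j\ge2$ in $t$ variables. Its $j$th difference is a symmetric multilinear form in $h_1,\dots,h_j$. Let $\Psi_s(h_1,\dots,h_{j-1})$ be the coefficient in this form of the $s$th coordinate of $h_j$. For $z$ uniform on $\{0,\dots,H-1\}^t$,
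\begin{equation}\label{Weyl}
|\E\,\ee(\phi(z))|^{2^{j-1}}=O_{j,t}\bigl(H^{1-(j-1)t}N\bigr),
\end{equation}
where $N$ counts the integer $(h_1,\dots,h_{j-1})$ with all $|h_l|<H$ and all $\|\Psi_s\|<1/H$.

The third is Davenport's shrinking lemma~\cite[Lemma~12.6]{Davenport}. Let $\Gamma$ be a real symmetric $t\times t$ matrix, and let $a>1$. Let $N(\theta)$ count the pairs $h,h'\in\Z^t$ with $|h|<a\theta$ and $|\Gamma h-h'|<\theta/a$. Then
\begin{equation}\label{shrink}
N(\theta_2)=O_t\bigl((\theta_2/\theta_1)^tN(\theta_1)\bigr)\qquad\text{for }0<\theta_1\le\theta_2\le1 .
\end{equation}

The next lemma is Birch's argument carried out modulo $p$. Its last step is the comparison of subrank with geometric rank, as in~\cite{KMZ}.

\begin{lemma}\label{birch}
Let $P$ be an integer polynomial of degree $j\ge2$ in $t$ variables. Suppose that a linear substitution over $\F_p$ takes its leading form to $\sum_{\nu=1}^R\prod_{l=1}^jz_{l\nu}$. If $H\le p\le H^{j/2}$ and $z$ is uniform on $\{0,\dots,H-1\}^t$, then
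\[
|\E\,\ee(P(z)/p)|^{2^{j-1}}=O_{j,t}\bigl(H^{1-R/2}\bigr).
\]
\end{lemma}

\begin{proof}
Apply~\eqref{Weyl} to $\phi=P/p$. Then apply~\eqref{shrink} to $h_1,\dots,h_{j-1}$ in turn, taking $a=H^{1+(l-1)/4}$, $\theta_2=H^{-(l-1)/4}$ and $\theta_1=H^{-1/2}\theta_2$ for $h_l$. This gives $N=O(H^{(j-1)t/2}N')$, where $N'$ counts the tuples with all $|h_l|<H^{1/2}$ and all $\|\Psi_s\|<H^{-(j+1)/2}$. The last bound is less than $1/p$. So these tuples reduce to points of the variety $X$ over $\overline{\F}_p$ on which the integer forms $p\Psi_s$ vanish.

A variety of dimension $d$, defined by boundedly many equations of bounded degree, has $O(|S|^d)$ points with coordinates in a finite set $S$. This follows from B\'ezout's theorem by induction on $d$. Hence $N'=O(H^{(\dim X)/2})$.

Apply the given substitution to each $h_l$. The inverse image of $X$ is contained in the corresponding variety for $\sum_\nu\prod_lz_{l\nu}$. That variety is a product of $R$ proper subvarieties, and so has codimension at least $R$. Each component of $X$ is a cone, so its inverse image is non-empty and has no larger codimension than the component itself. Thus $\dim X\le(j-1)t-R$, and the result follows.
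\end{proof}

Call a vector over $\Z_p$ \emph{primitive} if it is non-zero modulo $p$. Put $j_0=\lceil4/\eta\rceil$, so that $H\le p\le H^{j/2}$ for all $j\ge j_0$.

\begin{proposition}\label{bias}
Fix $j\ge j_0$. Then $\E\,\ee\bigl(u^T\Phi(\delta)v/p^{j+1}\bigr)$ is negligible, uniformly over primitive $u,v\in\Z_p^\mu$ and over the conditioning.
\end{proposition}

\begin{proof}
Modulo $p$, put $w=u^TQG$ and $f=GUv$. These are non-zero, with $wW_0=0$ and $f\in K$. Fix $R$, and apply Proposition~\ref{diag} $\ell^2$ times. Each time, let $Z$ consist of the runs that share a residue of $x$ or of $y$ with a run of $Y$ or with a run already used. There are $O(H(|Y|+\ell^2))=o(m)$ of these. We obtain $\ell^2$ \emph{copies} of the configuration, with no class meeting two of the sets involved. Let $J_l$ be the union of the sets $I_l$ of all the copies.

\smallskip\noindent\textbf{Step 1}: Let $\sigma_l$ permute the entries $\delta^x_i$ uniformly within the intersection of $J_l$ with each $x$-class, and the entries $\delta^y_i$ within its intersection with each $y$-class. All these permutations are independent. Applying $\sigma_1,\dots,\sigma_j$ preserves the distribution of $\delta$. For fixed $\delta$, use~\eqref{GCS} in the variables $\sigma_l$, and then average over $\delta$ by Jensen's inequality.

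The resulting phase is the $j$th difference of $u^T\Phi v/p^{j+1}$ in the directions $h_l=\sigma_l\delta-\sigma'_l\delta$. Terms of $\Phi$ of degree less than $j$ are annihilated, and those of greater degree are divisible by $p^{j+1}$. The difference of $\Phi_j$ is the coefficient of $t_1\cdots t_j$ in $\Phi_j(\sum_lt_lh_l)$. The $h_l$ are supported on disjoint sets of runs, so $W_d(\sum_lt_lh_l)=\sum_lt_l^dW_d(h_l)$. Only $W_1$ therefore contributes to this coefficient in~\eqref{Phi}, and we obtain
\begin{equation}\label{step1}
\bigl|\E\,\ee(u^T\Phi(\delta)v/p^{j+1})\bigr|^{2^j}\le\E_{\sigma,\sigma'}\bigl|\E_\delta\,\ee(T(h_1,\dots,h_j)/p)\bigr| .
\end{equation}

\smallskip\noindent\textbf{Step 2}: Call a copy \emph{active} if, for every $l$, the permutation $\sigma_l^{-1}\sigma'_l$ is a single cycle on each non-empty intersection of its set $I_l$ with a class. The copies are active independently, each with probability bounded away from zero. The probability that none is active is thus negligible.

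Fix $\sigma,\sigma'$ for which some copy is active, and select one such copy. Condition on the entries of $\delta$ at the other copies. Let $z_l$ be the vector of entries of $\delta$ on the set $I_l$ of the selected copy. Then $h_l=\Lambda_lz_l+c_l$, where $c_l$ is fixed and $\Lambda_l$ is linear. The identity minus a cyclic permutation matrix maps onto the vectors with zero sum, over any field. Hence, modulo $p$, the map $\Lambda_l$ is onto the space of moves supported on $I_l$.

The $z_l$ are independent, because they involve different classes. Within a class, the entries are a sample without replacement from $\{0,\dots,H-2\}$ or $\{0,\dots,H-1\}$. So each $z_l$ has density at most $2$ with respect to the uniform distribution on a cube of side $H$.

\smallskip\noindent\textbf{Step 3}: Apply~\eqref{GCS} again, now with uniform $z_l$, and with the halved densities as the functions $b_l$ in a cyclically shifted order. The $2^j$th power of the absolute value of the conditional expectation is at most a constant times
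\[
\E_{z,z'}\,\ee\bigl(F(z-z')/p\bigr),\qquad\text{where }F(z)=T(\Lambda_1z_1,\dots,\Lambda_jz_j).
\]
By Proposition~\ref{diag} and the surjectivity of the $\Lambda_l$, a linear substitution takes $F$ to $\sum_{\nu=1}^R\prod_lz_{l\nu}$. Lift $F$ to an integer form and apply Lemma~\ref{birch} for each fixed $z'$. With~\eqref{step1}, this bounds the original expectation by $O\bigl(H^{(1-R/2)/2^{3j-1}}\bigr)$ plus a negligible term. Since $H\ge n^\eta/2$ and $R$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{L0}--\ref{L3}, the assumptions made at the start of this section fail with probability at most $2n^{-C-1}$. Suppose that they hold, with $1\le\mu\le\mu_0$. Put $J=\mu_0j_0+2\lceil C\rceil+2$. For primitive $v$,
\[
\Pr\bigl(\Phi(\delta)v\equiv0\bmod p^J\bigr)=p^{-\mu J}\sum_{u\bmod p^J}\E\,\ee\bigl(u^T\Phi(\delta)v/p^J\bigr).
\]
Exactly $p^{\mu j_0}$ of the vectors $u$ are divisible by $p^{J-j_0}$. Every other $u$ is $p^{J-j-1}$ times a primitive vector, for some $j$ with $j_0\le j<J$. By Proposition~\ref{bias}, the probability is at most $p^{\mu(j_0-J)}$ plus a negligible term.

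If $\Phi(\delta)$ is singular, it has a null vector over $\Z_p$ with some coordinate equal to $1$. There are at most $\mu p^{(\mu-1)J}$ such vectors modulo $p^J$. The conditional probability of singularity is therefore at most $\mu p^{\mu j_0-J}$ plus a negligible term. Since $p\ge\sqrt n$, this is $O(n^{-C-1})$, as required.
\end{proof}

\section{Explicit Designs for Models of Unrestricted Degree}\label{s6}

\subsection{Construction}

Nodes in geometric progression are familiar from sparse interpolation~\cite{BT}. Here they are reduced modulo a prime and combined with one arithmetic progression. For a hierarchical model $\M$, write $\M_0=\{\beta\in\Z_{\ge0}^{r-1}:(0,\beta)\in\M\}$.

\begin{theorem}\label{expl}
Let $p\ge n$ be prime, and let $g=(g_2,\dots,g_r)$ have non-zero entries in $\F_p$. For $i=1,\dots,n$, let run $i$ have $x_1=i$, and let $x_s$ be the least positive residue of $g_s^i$ for $s\ge2$. This design identifies every hierarchical model $\M$ with $n$ terms for which the elements $g^\beta$, $\beta\in\M_0$, are distinct.
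\end{theorem}

\begin{proof}
Let $\lambda_\beta$ be the number of terms of $\M$ of the form $(a,\beta)$. Modulo $p$, the columns of the model matrix are $(i^a(g^\beta)^i)_i$, with $0\le a<\lambda_\beta\le p$. Let $w$ be a left null vector. Since $a!$ is invertible, $\sum_iw_i\binom ia(g^\beta)^{i-a}=0$ for all $a<\lambda_\beta$. The polynomial $\sum_{i=1}^nw_iX^i$ thus has a zero of multiplicity at least $\lambda_\beta$ at each $g^\beta$, and also vanishes at $0$. It has degree at most $n$ and at least $n+1$ zeros, so $w=0$. The determinant is therefore non-zero modulo $p$, and hence non-zero.
\end{proof}

\begin{corollary}\label{welch}
If $n+1$ or $n+2$ is prime, there is a two-factor Latin hypercube with $n$ runs and maximal fan. In particular, it is generic.
\end{corollary}

\begin{proof}
Let $p$ be this prime, and let $g_2$ be a primitive root. The powers $g_2^\beta$ with $0\le\beta<n$ are distinct. The levels of $x_2$ are $1,\dots,p-1$ if $n=p-1$, and $2,\dots,p-1$ if $n=p-2$.
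\end{proof}

These permutations are known in another setting as Welch's Costas arrays~\cite{Golomb}.

\begin{example}[continues=ex:key]
The design $\D1$ has $x_2\equiv3^{x_1}\pmod7$, and $3$ is a primitive root modulo $7$. So its statistical fan contains all eleven hierarchical models with six terms, and its algebraic fan consists of the seven corner cuts.
\end{example}

\begin{corollary}\label{grid}
Fix $r\ge2$. For every $n\ge2$, there is a generic design with $n$ runs on an integer grid of side $O(n\log^rn)$. There is also a design with $n$ runs and maximal fan on a grid of side $O(n^2\log^rn)$.
\end{corollary}

\begin{proof}
Every term $\alpha$ of a hierarchical model with $n$ terms has $\prod_s(\alpha_s+1)\le n$. Let $u=\beta-\beta'$, with $\beta,\beta'\in\M_0$. Then $\prod_s(|u_s|+1)\le X$, where $X=n^2$. If $\M$ is a corner cut, then $\M_0$ contains the integer part of $(\beta+\beta')/2$, and we may take $X=2^rn$. The set $\mathcal{S}$ of non-zero $u\in\Z^{r-1}$ satisfying this inequality has $O(X\log^{r-2}X)$ elements.

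Let $\tau$ be the divisor function. Its sum up to $2N$ is $O(N\log N)$. Chebyshev's estimate therefore gives a prime $p\in[N,2N]$ with $\tau(p-1)=O(\log^2N)$. For uniformly random $g$, the probability that $g^u=1$ is $\gcd(u_2,\dots,u_r,p-1)/(p-1)$. Sum over the first non-zero coordinate of $u$, using $\sum_{1\le a\le A}\gcd(a,p-1)\le A\,\tau(p-1)$. The probability that $g^u=1$ for some $u\in\mathcal{S}$ is then at most $|\mathcal{S}|\tau(p-1)/(p-1)$. This is less than one when $N$ is a large constant multiple of $X\log^rn$, and Theorem~\ref{expl} applies.
\end{proof}

\subsection{Comparison between methods}

Theorem~\ref{main} applies to the usual Latin hypercube, for any fixed number of factors and every large run size. A practitioner may list polynomially many hierarchical models in advance, whether or not they arise from monomial orderings. Provided that their exponents are at most $n^{1-c}$, a randomly chosen design is very likely to identify them all. The result is asymptotic, and it concerns identifiability rather than numerical conditioning. The restriction on exponents enters because $p$ must exceed them, while each residue must still be shared by many levels.

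The construction of Theorem~\ref{expl} has no such restriction, and is valid for small $n$. However, outside the cases of Corollary~\ref{welch}, it uses a somewhat finer grid. Two questions remain open. The first is whether the restriction on exponents can be removed from Corollary~\ref{alg}(i), which would complete the proof of the conjecture of~\cite{BMORW} for large $n$. The second is whether almost every Latin hypercube has maximal fan.

\begin{thebibliography}{99}

\bibitem{ASW} E.~Abbe, A.~Shpilka and A.~Wigderson, \emph{Reed--Muller codes for random erasures and errors}, IEEE Trans. Inform. Theory \textbf{61} (2015), 5229--5252.

\bibitem{BT} M.~Ben-Or and P.~Tiwari, \emph{A deterministic algorithm for sparse multivariate polynomial interpolation}, Proc. 20th ACM Symposium on Theory of Computing, 1988, 301--309.

\bibitem{BMORW} Y.~Berstein, H.~Maruri-Aguilar, S.~Onn, E.~Riccomagno and H.~Wynn, \emph{Minimal average degree aberration and the state polytope for experimental designs}, Ann. Inst. Statist. Math. \textbf{62} (2010), 673--698. Numbering follows arXiv:0808.3055.

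\bibitem{Birch} B.J.~Birch, \emph{Forms in many variables}, Proc. Roy. Soc. London Ser. A \textbf{265} (1962), 245--263.

\bibitem{CPRW} M.~Caboara, G.~Pistone, E.~Riccomagno and H.P.~Wynn, \emph{The fan of an experimental design}, Research report, University of Warwick, 1997.

\bibitem{Davenport} H.~Davenport, \emph{Analytic Methods for Diophantine Equations and Diophantine Inequalities}, 2nd ed., Cambridge University Press, 2005.

\bibitem{EL} P.~Erd\H{o}s and J.~Lehner, \emph{The distribution of the number of summands in the partitions of a positive integer}, Duke Math. J. \textbf{8} (1941), 335--345.

\bibitem{GG} J.D.~Godolphin and J.D.E.~Grant, \emph{Identifiability of polynomial models from first principles and via a Gr\"obner basis approach}, arXiv:2409.07062, 2024.

\bibitem{Golomb} S.W.~Golomb, \emph{Algebraic constructions for Costas arrays}, J. Combin. Theory Ser. A \textbf{37} (1984), 13--21.

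\bibitem{Gowers} W.T.~Gowers, \emph{Hypergraph regularity and the multidimensional Szemer\'edi theorem}, Ann. of Math. \textbf{166} (2007), 897--946.

\bibitem{KMZ} S.~Kopparty, G.~Moshkovitz and J.~Zuiddam, \emph{Geometric rank of tensors and subrank of matrix multiplication}, Discrete Anal. (2023), Paper No.~1.

\bibitem{MW} H.~Maruri-Aguilar and H.P.~Wynn, \emph{The algebraic method in experimental design}, arXiv:1207.2968, 2012.

\bibitem{McKay} B.D.~McKay, \emph{Subgraphs of random graphs with specified degrees}, Congr. Numer. \textbf{33} (1981), 213--223.

\bibitem{MBC} M.D.~McKay, R.J.~Beckman and W.J.~Conover, \emph{A comparison of three methods for selecting values of input variables in the analysis of output from a computer code}, Technometrics \textbf{21} (1979), 239--245.

\bibitem{NW} Z.~Nie and A.Y.~Wang, \emph{Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry}, J. Combin. Theory Ser. A \textbf{134} (2015), 196--220.

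\bibitem{OS} S.~Onn and B.~Sturmfels, \emph{Cutting corners}, Adv. in Appl. Math. \textbf{23} (1999), 29--48.

\bibitem{PRW} G.~Pistone, E.~Riccomagno and H.P.~Wynn, \emph{Algebraic Statistics: Computational Commutative Algebra in Statistics}, Chapman \& Hall/CRC, 2001.

\bibitem{PW} G.~Pistone and H.P.~Wynn, \emph{Generalised confounding with Gr\"obner bases}, Biometrika \textbf{83} (1996), 653--666.

\bibitem{Wagner} U.~Wagner, \emph{On the number of corner cuts}, Adv. in Appl. Math. \textbf{29} (2002), 152--161.

\end{thebibliography}

\end{document}
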